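# Minimax Robust Estimators of the Threshold of Nonregular Location-Shape-Scale Families

Claude

*Autonomous unpublished manuscript*

We consider location-shape-scale families whose density behaves like $(y-\mu)^{\alpha-1}$ at an unknown threshold $\mu$, with $\alpha\le 2$, under conditions satisfied by the three-parameter Weibull and gamma families. The Fisher information is infinite, so the optimality theory based on influence functions does not apply. Suppose that $m$ of the $n$ observations are replaced arbitrarily, where $m\to\infty$ and $m\le n^{1/2}\exp(-\sqrt{\log n})$. We find the asymptotic minimax error for $\mu$, with its exact constant, when scale and shape are unknown. For $1<\alpha<2$ its order is $n^{-1/\alpha}m^{2/\alpha-1}$. We then construct one estimator for all $m\ge\log\log n$ in this range. It loses nothing if $\alpha\le1$, a factor of order $(\log\log m)^{1-1/\alpha}$ if $1<\alpha<2$, and a factor of order $(\log\log\log n)^{1/2}$ if $\alpha=2$. No estimator improves its error bound by a constant factor for all $m$. On clean data it coincides, with probability tending to one, with any prescribed estimator having the optimal rate.

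KEY WORDS: Adaptation; Distribution breakdown point; Quantile residuals; Three-parameter Weibull distribution.

## 1. INTRODUCTION

Three-parameter Weibull and gamma distributions are standard models for lifetimes and strengths that cannot fall below an unknown threshold $\mu$ (Lawless 2003). Their density behaves like $(y-\mu)^{\alpha-1}$ near $\mu$, where $\alpha$ is the shape. For $\alpha>2$ the models are regular. For $\alpha\le2$ the threshold can be estimated faster than usual: the optimal rate, which we call the *clean rate*, is $n^{-1/\alpha}$ if $\alpha<2$ and $(n\log n)^{-1/2}$ if $\alpha=2$ (Woodroofe 1972; Ibragimov and Has'minskii 1981; Smith 1985).

This precision comes from the smallest observations, and one outlier can destroy it. Agostinelli, Marazzi, and Yohai (2014) sought estimators for location-shape-scale families that are both highly robust and fully efficient. Working with the generalized log-gamma family, they combined a robust fit of the quantiles, the Qτ estimator, with a weighted likelihood step. That step requires finite Fisher information, as does the optimality theory of Hampel et al. (1986) and Rieder (1994). Yet they observed that their own family has the nonregular exponential distribution as a limit. This suggests asking how much of the precision at a threshold survives contamination.

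The available general bounds leave a gap. Let $1<\alpha<2$ and suppose there are $m$ outliers. Estimators that are robust in Hellinger distance (Baraud, Birgé, and Sart 2017) guarantee an error of order $(m/n)^{1/\alpha}$, up to logarithms. Those based on total variation guarantee $n^{-1/2}+m/n$, while the general lower bound is $\max(n^{-1/\alpha},m/n)$ (Chen, Gao, and Ren 2016). The closest exact result is that of Huber (1965, 1968). For a known log-concave density and a known contamination level, his censored likelihood ratio tests yield a minimax location estimator in implicit form. We borrow his error criterion and the form of his least favorable distributions.

When the contamination level is unknown, Jain, Orlitsky, and Ravindrakumar (2022) lose only a constant factor, provided that the guarantees for all levels hold simultaneously. Larger losses are known for pointwise density estimation (Liu and Gao 2019) and for confidence intervals (Luo and Gao 2024).

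This article gives three results for the families of Section 2, when $m$ diverges and stays slightly below $n^{1/2}$. First, we find the minimax error and its constant for every $\alpha\le2$, and show that unknown scale and shape cost nothing. For $1<\alpha<2$ and $m=n^\beta$, $0<\beta<1/2$, this error differs by a power of $n$ from each of the general bounds above. Second, we define a *quantile projection* (QP) estimator, which does not use $m$, and show that its error bound cannot be improved by a constant factor for all $m$. Third, for $1<\alpha\le2$, we give a necessary and sufficient condition for a list of well-separated error guarantees to be attainable by one estimator. The comparison of estimators at several levels follows Lepskii (1990), and the lower bound for unknown $m$ is an argument of Fano type.

Section 2 describes the families and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the supplementary materials at the end.

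## 2. THRESHOLD FAMILIES OF DISTRIBUTIONS

Let $F_{\boldsymbol\theta}(y)=F^*((y-\mu)/\sigma,\lambda)$, where $\boldsymbol\theta=(\mu,\sigma,\lambda)$ and $\lambda$ ranges over an open interval. The distribution $F^*(\cdot,\lambda)$ is concentrated on $(0,\infty)$, where it has a positive continuous density. Its quantile function $Q^*(u,\lambda)$ is continuously differentiable, and

$$Q^*(u,\lambda)\sim a(\lambda)u^{\gamma(\lambda)}\qquad(u\to0),$$

where $a(\cdot)$ and $\gamma(\cdot)$ are known, positive and continuously differentiable.

Let $\boldsymbol\theta_0=(\mu_0,\sigma_0,\lambda_0)$ be the true parameter. We write $F$, $f$ and $Q$ for the distribution, density and quantile functions at $(0,1,\lambda_0)$, and put

$$\gamma=\gamma(\lambda_0),\qquad \alpha=1/\gamma,\qquad s=\sigma_0a(\lambda_0).$$

We use the following conditions.

**B1:** For some $\kappa>0$, $Q'(u)=a(\lambda_0)\gamma u^{\gamma-1}\{1+O(u^\kappa)\}$ as $u\to0$. Moreover, $|\partial_\lambda\log Q^*(u,\lambda)|\le C\log(1/u)$ for $u\le1/2$ and $\lambda$ near $\lambda_0$.

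**B2:** For all $u_1<u_2<u_3$, the skewness ratio
$$S(\lambda)=\frac{Q^*(u_3,\lambda)-Q^*(u_2,\lambda)}{Q^*(u_2,\lambda)-Q^*(u_1,\lambda)}$$
is monotone in $\lambda$, and $S'(\lambda_0)\ne0$.

**B3:** If $\alpha\le1$, then $f$ is nonincreasing on $(0,\infty)$. If $1<\alpha\le2$, then $f$ is continuously differentiable there, $xf'(x)/f(x)\to\alpha-1$ as $x\to0$, and for each $x_1>0$,
$$\int_{x_1}^\infty\{f(x-t)/f(x)-1\}^2f(x)\,dx=O(t^2)\qquad(t\downarrow0).$$

The Weibull family ($\lambda=\alpha$, $a=1$) and the gamma family ($\lambda=\alpha$, $a=\Gamma(\alpha+1)^{1/\alpha}$) satisfy B1–B3 at every shape; see Section S.1.

Let $\mathbf x$ be a sample of size $n$ from $F_{\boldsymbol\theta_0}$, and let $\mathcal M_m(\mathbf x)$ be the set of samples that differ from $\mathbf x$ in at most $m$ entries. For an estimator $T$ of $\mu_0$, define

$$E_m^\pm(T)=\sup_{\mathbf y\in\mathcal M_m(\mathbf x)}\pm\{T(\mathbf y)-\mu_0\},\qquad E_m(T)=\max\{E_m^+(T),E_m^-(T)\}.$$

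The outliers may thus depend on the clean data. For Borel $T$ these suprema are universally measurable. Throughout,

$$h_n=\exp\{(\log n)^{1/2}\},\qquad M_n=n^{1/2}/h_n,\qquad k=\lfloor n\exp\{-(\log n)^{1/3}\}\rfloor .$$

## 3. THE QUANTILE PROJECTION ESTIMATORS

### 3.1 The Initial Estimator

Let $u_i=(i-0.5)/n$. The Qτ estimator $\tilde{\boldsymbol\theta}=(\tilde\mu,\tilde\sigma,\tilde\lambda)$ of Agostinelli, Marazzi, and Yohai (2014) minimizes a τ scale (Yohai and Zamar 1988) of the differences $e_i=y_{(i)}-\mu-\sigma Q^*(u_i,\lambda)$. Here

$$s_M=\inf\{v>0:\operatorname{ave}\rho_1(e_i/v)\le1/2\},\qquad \tau^2=s_M^2\operatorname{ave}\rho_2(e_i/s_M),$$

where $\rho_1$ and $\rho_2$ are biweight functions with maximum 1 and tuning constants $c_1\le c_2$.

**Lemma 1.** Under B2, $\sup\{\|\tilde{\boldsymbol\theta}(\mathbf y)-\boldsymbol\theta_0\|:\mathbf y\in\mathcal M_m(\mathbf x),\ m\le n^{1/2}\}=O_p(n^{-1/2})$.

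Any other initial estimator with this property can be used. Put $\tilde s=\tilde\sigma a(\tilde\lambda)$, and let $\bar\gamma$ be the multiple of $1/(2\lceil n^{1/4}\rceil)$ nearest to $\gamma(\tilde\lambda)$. With probability tending to one, for all the samples $\mathbf y$ in Lemma 1, $\bar\gamma$ takes one of at most two nonrandom values within $n^{-1/4}$ of $\gamma$. On the same event it equals $\gamma$ if $\gamma$ is $1/2$ or $1$.

### 3.2 Estimators Based on Quantile Residuals

Each residual $r_i=y_{(i)}-\tilde\sigma Q^*(u_i,\tilde\lambda)$ estimates $\mu_0$. When $1<\alpha<2$, residuals of low rank are more precise but more sensitive to outliers. For $1/2\le\bar\gamma<1$ we therefore use the trimmed weighted means

$$T_j=\sum_{i=j}^k i^{-2\bar\gamma}r_i\Big/\sum_{i=j}^k i^{-2\bar\gamma}.\tag{1}$$

The asymptotic standard deviation of $T_j$ is $d_j=sn^{-\gamma}V_j^{1/2}/A_j$, where

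$$A_j=\sum_{i=j}^ki^{-2\gamma},\qquad c_{jq}=\gamma\sum_{i=\max(j,q)}^ki^{-\gamma-1},\qquad V_j=\sum_{q=1}^kc_{jq}^2 .$$

Let $\tilde d_j$ be the same expression with $(\tilde s,\bar\gamma)$ in place of $(s,\gamma)$.

For $\bar\gamma\ge1$ we use instead

$$T^*=\max_{1\le j\le n^{1/2}}\Big\{y_{(j)}-\tfrac12\tilde\sigma\, Q^*\big(2(j+j^{3/4})/n,\tilde\lambda\big)\Big\}.\tag{2}$$

### 3.3 The QP Estimator

Let $\mu^{(0)}$ be any estimator, robust or not, such as a maximum likelihood or Bayes estimator. To *project* a number on an interval is to replace it by the nearest point of the interval. A *design* is a finite list of pairs $(j_l,z_l)$. The QP estimator $\hat\mu$ starts from $\mu^{(0)}$ and takes two steps.

1. If $\bar\gamma\ge1$, project on $T^*\pm\tilde sn^{-\bar\gamma}(\log\log n)^{1/2}$. If $1/2\le\bar\gamma<1$, project successively, in order of increasing $j_l$, on the intervals
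$$T_{j_l}\pm(z_l+z_l^{1/2})\tilde d_{j_l}.\tag{3}$$
If $\bar\gamma<1/2$, do nothing.
2. Project on $\tilde\mu\pm n^{-1/2}(\log n)\operatorname{IQR}(F_{\tilde{\boldsymbol\theta}})$, where IQR is the interquartile range.

The *default design* is as follows. For $l\ge3$ let

$$\nu_l=\exp(l/\log l),\qquad z_l^2=2\log l+4\log\log l .$$

Take $j_l=\lceil\nu_l\rceil$ if $\bar\gamma>1/2$ and $j_l=\lceil ne^{-\nu_l}\rceil$ if $\bar\gamma=1/2$. Keep the pairs with $\log\log n\le j_l\le n/h_n$.

### 3.4 Computation

All the $T_j$ and $\tilde d_j$ are obtained from cumulative sums. Given the sorted sample, $\mu^{(0)}$ and $\tilde{\boldsymbol\theta}$, the default QP estimator needs $O(n)$ operations and quantile evaluations.

## 4. ASYMPTOTIC AND ROBUSTNESS PROPERTIES

Define

$$R(m,z)=\begin{cases}2^{1/\alpha-1}\,s\,(m/n)^{1/\alpha},&\alpha\le1,\\[4pt] s\,n^{-1/\alpha}m^{2/\alpha-1}\left\{\dfrac{(2-\alpha)z^2}{2(\alpha-1)^2}\right\}^{1-1/\alpha},&1<\alpha<2,\\[10pt] s\,z\,\{n\log(n/m^2)\}^{-1/2},&\alpha=2,\end{cases}\tag{4}$$

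and

$$j(m,z)=\frac{2(\alpha-1)^2m^2}{(2-\alpha)z^2}\quad(1<\alpha<2),\qquad j(m,z)=m^2\quad(\alpha=2).\tag{5}$$

Let $\bar j(m,z)$ be (5) computed with $1/\bar\gamma$ in place of $\alpha$ and rounded up. All lower bounds below hold even for estimators that are given $\sigma_0$ and $\lambda_0$.

### 4.1 A Known Number of Outliers

As in Huber (1968), we control the probabilities of overshooting and undershooting:

$$p_m(T,r)=\sup_{\mu_0}\max\{P(E_m^+(T)\ge r),\,P(E_m^-(T)\ge r)\}.$$

**Theorem 1.** Assume B1–B3 and $\alpha\le2$. Let $m\to\infty$ with $m\le M_n$, and let $z=\Phi^{-1}(1-\delta)$, where $0<\delta<1/2$. Then, for every $0<\eta<1$:

(i) The estimator $T$ equal to $T^*$ if $\bar\gamma\ge1$, and to $T_{\bar j(m,z)}$ if $1/2\le\bar\gamma<1$, satisfies $\limsup p_m(T,(1+\eta)R(m,z))\le\delta$. (Where this leaves $T$ undefined, set $T=\tilde\mu$.)

(ii) Every sequence of estimators $T$ satisfies $\liminf p_m(T,(1-\eta)R(m,z))>\delta$.

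### 4.2 An Unknown Number of Outliers

Let $R^*(m)$ be $R(m,z)$ with

$$z=(2\log\log m)^{1/2}\quad(1<\alpha<2),\qquad z=(2\log\log\log n)^{1/2}\quad(\alpha=2).$$

For $\alpha\le1$, $R$ does not involve $z$, and $R^*=R$.

**Theorem 2.** Assume B1–B3 and $\alpha\le2$. Let $\hat\mu$ be the QP estimator with the default design.

(i) For every sequence $m$ with $\log\log n\le m\le M_n$, $E_m(\hat\mu)\le\{1+o_p(1)\}R^*(m)$.

(ii) For every sequence of estimators $T$ and every $0<\eta<1$, the quantity
$$\min_{\log\log n\le m\le M_n}\ \inf_{\mu_0}P\{E_m(T)\le(1-\eta)R^*(m)\}$$
tends to 0 if $1<\alpha\le2$, and has upper limit at most $1/2$ if $\alpha\le1$.

(iii) If $\mu^{(0)}(\mathbf x)$ converges at the clean rate, then $P\{\hat\mu(\mathbf x)=\mu^{(0)}(\mathbf x)\}\to1$.

(iv) At every sample, $(\hat\mu,\tilde\sigma,\tilde\lambda)$ has the same finite sample distribution breakdown point as $\tilde{\boldsymbol\theta}$.

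The breakdown point in (iv), introduced by Agostinelli, Marazzi, and Yohai (2014), is the fraction of outliers below which the set of fitted distributions stays tight. By (iii), $\hat\mu$ has the same limit law as $\mu^{(0)}$ on clean data, so no efficiency is lost there.

For $1<\alpha\le2$ and fixed $z$, the ratio $R^*(m)/R(m,z)$ diverges. Thus no estimator attains even the minimax rate for all $m$ at once. In the Weibull and gamma families, and for our range of $m$, this happens only when $1<\alpha\le2$: for $\alpha>2$ the optimal rate is $n^{-1/2}$, and Lemma 1 shows that Qτ attains it.

### 4.3 The Attainable Error Guarantees

One may prefer to protect some contamination levels better than others. Call a list $(m_l,z_l)$, $1\le l\le J$, depending on $n$, *admissible* if

$$m_l\le M_n,\qquad z_l\le(\log m_l)^{1/5},\qquad\min_lz_l\to\infty,$$

and the numbers $R_l=R(m_l,z_l)$ satisfy $R_{l+1}\ge2R_l$. Call it *attainable* if some sequence of estimators $T$ satisfies, for every $\eta>0$,

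$$\max_l\sup_{\mu_0}P\{E_{m_l}(T)>(1+\eta)R_l\}\to0 .$$

**Theorem 3.** Assume B1–B3 and $1<\alpha\le2$. An admissible list is attainable if and only if

$$\sum_{l=1}^J\exp(-cz_l^2)\to0\quad\text{for every }c>1/2.\tag{6}$$

In that case a QP estimator attains it.

The lower bound in Theorem 3, and that in Theorem 2(ii) for $1<\alpha\le2$, use only independent gross errors. They do not need outliers that depend on the clean sample.

## 5. EXAMPLES

Consider the Weibull distribution with shape $3/2$. The minimax estimator discards the first $m^2/z^2$ residuals and averages those that follow, up to rank $k$, with weights $i^{-4/3}$. The errors for known and unknown $m$ are

$$\sigma_0\left(\frac{mz^2}{n^2}\right)^{1/3}\qquad\text{and}\qquad\sigma_0\left(\frac{2m\log\log m}{n^2}\right)^{1/3}.$$

With $m=n^{1/4}$ the minimax rate is $n^{-7/12}$. Both general upper bounds of Section 1 give $n^{-1/2}$, and the general lower bound gives $n^{-2/3}$.

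For shape 2 and $m=n^\beta$, $0<\beta<1/2$, the minimax error is $\sigma_0z\{(1-2\beta)n\log n\}^{-1/2}$. The outliers in effect remove a fraction $2\beta$ of the sample. For shape 1 the minimax error is $\sigma_0m/n$, and $T^*$ attains it without using $m$.

## 6. DISCUSSION

In a regular model, $o(n^{1/2})$ outliers need not affect the first-order error. At a nonregular threshold they can change its rate, and for $1<\alpha\le2$ different numbers of outliers call for different parts of the quantile plot. Condition (6) measures the cost of consulting all these parts.

We have not found exact constants for bounded $m$ or for $m>M_n$. The optimality results concern the threshold, and scale and shape are left at their initial estimates. The results are asymptotic and the iterated logarithms grow slowly, so the widths in (3) should be calibrated by simulation before practical use.

## SUPPLEMENTARY MATERIALS: PROOFS

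The Qτ minimizers and the intervals of Section 3 are location and scale equivariant, and our error bounds do not involve $\mu^{(0)}$. We may therefore take $\sigma_0=1$ and, in the upper bounds, $\mu_0=0$. Terms $O_p$ and $o_p$ are uniform in $\mathbf y$ and in the indices over their stated ranges. We repeatedly use

$$x_{(i-m)}\le y_{(i)}\le x_{(i+m)},\qquad\mathbf y\in\mathcal M_m(\mathbf x),\tag{7}$$

where each inequality holds whenever its indices lie in $\{1,\dots,n\}$.

### S.1 The Weibull and Gamma Families

For the Weibull family, B1 follows from $Q^*(u,\alpha)=\{-\log(1-u)\}^{1/\alpha}$. For the gamma family, $F^*(x,\alpha)^{1/\alpha}/x$ is smooth and positive for $x\ge0$. Inversion gives $Q^*=u^{1/\alpha}g(u^{1/\alpha},\alpha)$, with $g$ smooth and positive on $[0,1)\times(0,\infty)$, and B1 follows.

The integral bound in B3 holds because, for $x\ge x_1/2$, $|f'/f|$ is $O(1+x^{\alpha-1})$ in the Weibull case and bounded in the gamma case. The rest of B3 is immediate.

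For $\alpha'>\alpha$, the map $x\mapsto Q^*(F^*(x,\alpha),\alpha')$ is concave. In the Weibull case it is $x^{\alpha/\alpha'}$, and in the gamma case concavity is a theorem of van Zwet (1964). Hence $S$ is monotone, and the derivative $v(x)$ of this map with respect to $\alpha'$ at $\alpha'=\alpha$ is concave.

The function $v$ is analytic and not affine. Indeed, it equals $-x\log x/\alpha$ in the Weibull case. In the gamma case it solves $v'+\{(\alpha-1)/x-1\}v=\Gamma'(\alpha)/\Gamma(\alpha)-\log x$. Thus $v$ is strictly concave. Since $S'/S$ is the difference of the slopes of two consecutive chords of $v$, it is nonzero, which proves B2.

### S.2 Proof of Lemma 1

By (7) and the $n^{1/2}$ consistency of central sample quantiles, there is $D=O_p(n^{-1/2})$ such that $|y_{(i)}-Q(u_i)|\le D$ whenever $0.1\le u_i\le0.9$. Choose $C$ with $\rho_1(1/C)\le1/4$. Then $s_M\le CD$ at $\boldsymbol\theta_0$.

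Since $(c_1/c_2)^2\rho_1\le\rho_2\le1$, the scales $\tau$ and $s_M$ are within constant factors of each other. Hence, at any $\boldsymbol\theta$ whose τ scale does not exceed that of $\boldsymbol\theta_0$, at least half of the $|e_i|$ are $O(D)$. Three of the corresponding $u_i$ lie in $[0.1,0.9]$ at mutual distances at least $0.1$. At these three levels, $\mu+\sigma Q^*(u_i,\lambda)-Q(u_i)=O(D)$, so $S(\lambda)-S(\lambda_0)=O(D)$ when $D$ is small.

By B2 and compactness of the set of such triples, $|S(\lambda)-S(\lambda_0)|\ge c\min(1,|\lambda-\lambda_0|)$ for some $c>0$. Therefore $\lambda-\lambda_0$, $\sigma-1$ and $\mu$ are all $O(D)$. This also shows that the minimum is attained, with probability tending to one. ∎

Lemma 1 and B1 give, for $1/(2n)\le u\le1/2$,

$$\tilde\sigma Q^*(u,\tilde\lambda)=Q(u)\{1+O_p(n^{-1/2}\log n)\},\qquad\tilde d_j=d_j\{1+O_p(n^{-1/4}\log n)\}.\tag{8}$$

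### S.3 The Weighted Means

Put $b_j=sn^{-\gamma}j^{-\gamma}/A_j$.

**Lemma 2.** Let $1<\alpha\le2$ and $j_n^0\to\infty$. The following statements hold uniformly for $j_n^0\le j\le n/h_n$.

(a) If $\alpha<2$, then
$$b_j\sim(2\gamma-1)sn^{-\gamma}j^{\gamma-1},\qquad d_j\sim\{2\gamma(2\gamma-1)\}^{1/2}sn^{-\gamma}j^{\gamma-1/2}.$$
If $\alpha=2$, then
$$b_j\sim s(nj)^{-1/2}/\log(n/j),\qquad d_j\sim s\{n\log(n/j)\}^{-1/2}.$$
In both cases $b_{j'}\le\{1+o(1)\}b_j$ for $j\le j'\le n/h_n$.

(b) There are random variables $Z_j$ with mean 0 and variance 1, not depending on $m$ or $\mathbf y$, such that for $m\le\min(j^{2/3},n^{1/2})$ and $\mathbf y\in\mathcal M_m(\mathbf x)$,
$$|T_j-d_jZ_j|\le\{1+o_p(1)\}mb_j+o_p(d_j).$$

(c) $Z_j$ is asymptotically standard normal, and $Z_j-Z_{j'}=o_p(1)$ for nonrandom $j'\sim j$. For large $n$ and $0\le z\le j^{1/7}$, $P(|Z_j|>z)\le3e^{-z^2/2}$.

*Proof.* (a) Comparison with integrals gives $A_j\sim j^{1-2\gamma}/(2\gamma-1)$ if $\gamma>1/2$. If $\gamma=1/2$, it gives $A_j\sim\log(n/j)$, because $\log(n/k)=o(\log h_n)$. In both cases $j^{1-2\gamma}=\{2\gamma-1+o(1)\}A_j$ and $k^{1-2\gamma}=o(A_j)$. Since $c_{jq}=\max(j,q)^{-\gamma}\{1+O(1/j)\}-k^{-\gamma}$, the triangle inequality in $\mathbb R^k$ yields

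$$V_j\sim j^{1-2\gamma}+A_j\sim2\gamma A_j.\tag{9}$$

The formulas follow, and both equivalents of $b_j$ decrease in $j$ over the range.

(b) Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables minus 1, with partial sums $W_i$. We may write $x_{(i)}=Q(U_i)$, where $U_i=(i+W_i)/(n+1+W_{n+1})$. By Bernstein's inequality and the Borel–Cantelli lemma, there is a finite random variable $K$ such that

$$|W_i-W_q|\le K(i-q)^{1/2}\log(2i)\qquad(0\le q<i).\tag{10}$$

Let $j\le i\le k$. Since $m\le i^{2/3}$,

$$n(U_{i\pm m}-u_i)=W_i\pm m+O_p(i^{2/5}+in^{-1/2}),$$

which is $O_p(i^{2/3})$. By B1 and the mean value theorem,

$$x_{(i\pm m)}-Q(u_i)=s\gamma n^{-\gamma}i^{\gamma-1}\,n(U_{i\pm m}-u_i)\,\{1+O_p(i^{-1/3}+(k/n)^\kappa)\}.$$

Put $\zeta=(k/n)^{\min(\kappa,1/2)}\log n$, so that $\zeta\log n\to0$. The last two displays, with (7), (8) and (10), give

$$r_i=s\gamma n^{-\gamma}i^{\gamma-1}(W_i+\Delta_i),\qquad|\Delta_i|\le\{1+o_p(1)\}m+O_p(i^{2/5}+\zeta i^{1/2}).$$

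The weights in (1) equal $i^{-2\gamma}A_j^{-1}\{1+O_p(n^{-1/4}\log n)\}$. By (10), the last factor can be absorbed in $\Delta_i$. Define

$$Z_j=V_j^{-1/2}\gamma\sum_{i=j}^ki^{-\gamma-1}W_i=V_j^{-1/2}\sum_{q=1}^kc_{jq}\xi_q .$$

Then

$$|T_j-d_jZ_j|\le\frac{sn^{-\gamma}}{A_j}\Big[\{1+o_p(1)\}mj^{-\gamma}+O_p\big(j^{2/5-\gamma}+\zeta j^{1/2-\gamma}\log n\big)\Big].$$

By (9), the $O_p$ term is $o_p(V_j^{1/2})$.

(c) The coefficients of $Z_j$ are $O(j^{-1/2})$, which gives asymptotic normality. If $j'\sim j$, then $\sum_q(c_{jq}-c_{j'q})^2=o(j^{1-2\gamma})$, which gives the second claim. Finally, $\log Ee^{v\xi_1}\le v^2/\{2(1-|v|)\}$ for $|v|<1$. Chernoff's bound therefore gives $P(|Z_j|>z)\le2\exp\{-z^2/2+O(z^3j^{-1/2})\}$. ∎

Suppose $z$ is bounded away from 0. If $\alpha<2$ and $j\sim j(m,z)$, part (a) gives $mb_j\sim(2\gamma-1)R(m,z)$ and $zd_j\sim(2-2\gamma)R(m,z)$. If $\alpha=2$, $j\ge m^2$ and $\log(n/j)\sim\log(n/m^2)$, it gives $mb_j=o(d_j)$ and $zd_j\sim R(m,z)$. In either case,

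$$mb_j+zd_j\sim R(m,z).\tag{11}$$

### S.4 The Projections

**Lemma 3.** Let $1<\alpha\le2$, and take a nonrandom design with
$$\min_lj_l\to\infty,\qquad j_l\le n/h_n,\qquad 0<z_l\le j_l^{1/7},\qquad\sum_le^{-z_l^2/2}\to0 .$$

(a) Uniformly in $l$ and $m\le\min(j_l^{2/3},n^{1/2})$,
$$E_m(\hat\mu)\le\{1+o_p(1)\}(mb_{j_l}+z_ld_{j_l})+d_{j_l}|Z_{j_l}|.$$

(b) With probability tending to one, each interval (3) computed from $\mathbf x$ contains all points within $z_l^{1/2}d_{j_l}/2$ of $\mu_0$.

*Proof.* The conditions imply $\min_lz_l\to\infty$. By Lemma 2(c), with probability tending to one, $|Z_{j_l}|\le z_l$ for all $l$. By (8), the half-width of (3) is $[z_l+\{1+o_p(1)\}z_l^{1/2}]d_{j_l}$. Lemma 2(b) with $m=0$ now proves (b).

Immediately after the projection on the $l$th interval, the error is at most $|T_{j_l}|$ plus the half-width. By Lemma 2(b), this is within the bound in (a).

The projection of a point $v$ on an interval lies between $v$ and any point of that interval. Its absolute value is therefore at most the larger of $|v|$ and the distance from 0 to the interval. For each later interval, Lemma 2 bounds this distance by
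$$\{1+o_p(1)\}mb_{j_{l'}}\le\{1+o_p(1)\}mb_{j_l}.$$
By Lemma 1, the interval of Step 2 contains 0 for all $\mathbf y$, with probability tending to one. Hence the later projections preserve the bound. ∎

### S.5 Shapes Not Exceeding One

**Lemma 4.** Let $\alpha\le1$. Then $E_0(T^*)=O_p(n^{-\gamma})$. If $m\to\infty$ and $m\le M_n$, then $E_m(T^*)\le\{1+o_p(1)\}2^{\gamma-1}s(m/n)^\gamma$.

*Proof.* We use the representation $x_{(i)}=Q(U_i)$ and (10), which hold for every $\alpha$. For $i\le2n^{1/2}$ we have $nU_i\le i+O_p(i^{3/5})$. Hence, for $j\le n^{1/2}$,
$$nU_{j+m}\le j+j^{3/4}/2+m',\qquad m'=m+O_p(1+m^{3/5}),$$
where $m'\ge0$ does not depend on $j$. By B3, $Q$ is convex, so (7) gives

$$y_{(j)}\le\tfrac12Q\big((2j+j^{3/4})/n\big)+\tfrac12Q(2m'/n).$$

Convexity and $Q(0+)=0$ also give

$$Q\big((2j+j^{3/4})/n\big)\le(1-n^{-1/8}/4)\,Q\big(2(j+j^{3/4})/n\big).$$

By (8), it follows that $T^*\le\frac12Q(2m'/n)$ with probability tending to one.

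In the other direction, $y_{(m+1)}>0$. The term $j=m+1$ in (2) thus gives
$$T^*\ge-\{\tfrac12+o_p(1)\}\,Q\big(2\{m+1+(m+1)^{3/4}\}/n\big).$$
Both claims follow from $Q(u)\sim su^\gamma$. ∎

### S.6 The Least Favorable Contamination

Write $F_t=F(\cdot-t)$. The next lemma contaminates $F_t$ so that it resembles $F$.

**Lemma 5.** Let $1<\alpha\le2$. Let $m$ and $z$ be real sequences with $m\to\infty$, $m\le2M_n$, $\liminf z>0$ and $z\le2(\log m)^{1/5}$. Put $t=R(m,z)$. There is a distribution $G=(1-\epsilon)F_t+\epsilon H$, with $n\epsilon\le\{1+o(1)\}m$, such that $v=dG/dF-1$ satisfies

$$nE_Fv^2\sim z^2,\qquad nE_F\{v^2I(|v|>\eta)\}=o(z^2)\quad\text{for each }\eta>0.\tag{12}$$

*Proof.* Put $j=j(m,z)$, $x_0=s(j/n)^\gamma$, $\beta=(\alpha-1)t/x_0$ and $L=\log(n/m^2)$. By (4) and (5),

$$\beta=(\alpha-1)m/j\quad(\alpha<2),\qquad\beta=z/(mL^{1/2})\quad(\alpha=2).\tag{13}$$

Thus $\beta\to0$, $x_0\to0$ and $t=o(x_0)$. Also $z^2=o(L)$ and $nt^2=o(z^2)$. By B1, $f(x)\sim\alpha s^{-\alpha}x^{\alpha-1}$ as $x\to0$, and $nF(x_0)\sim j$.

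Let $D(x)=1-f(x-t)/f(x)$ for $x>0$, and $\epsilon_0=\int(D-\beta)_+f$. Let $G$ have density

$$\frac{f(x-t)+\{D(x)-\beta\}_+f(x)}{1+\epsilon_0}=\frac{1-\min\{D(x),\beta\}}{1+\epsilon_0}\,f(x).$$

This is a mixture of the required form, with $\epsilon\le\epsilon_0$.

Fix a small $\eta>0$. By B3, there is $x_1$ such that $xf'(x)/f(x)$ lies within a factor $1\pm\eta$ of $\alpha-1$ on $(0,x_1]$. Integrating, we find that for large $n$,

$$\beta<D(x)\le1\quad(x\le t/\eta),\qquad D(x)=\{1+O(\eta)\}\beta x_0/x\quad(t/\eta<x\le x_1).$$

We bound $\epsilon_0$ over three ranges.

- The range $x\le t/\eta$ contributes $O(t^\alpha)=o\{\beta F(x_0)\}$.
- The range $t/\eta<x\le x_1$ contributes at most $\{1+O(\eta)\}\beta F(x_0)/(\alpha-1)$, because $\int_0^{x_0}(x_0/x-1)f\sim F(x_0)/(\alpha-1)$.
- The range $x>x_1$ contributes $O(t^2/\beta)=O(\beta x_0^2)$, by B3 and $(D-\beta)_+\le D^2/(4\beta)$.

If $\alpha<2$, then $x_0^2=o\{F(x_0)\}$. Since $\eta$ is arbitrary, $n\epsilon_0\le\{1+o(1)\}\beta j/(\alpha-1)=\{1+o(1)\}m$. If $\alpha=2$, then $n\epsilon_0=O(\beta j)=o(m)$. In both cases $n\epsilon_0^2=O(\beta^2j^2/n)=o(z^2)$.

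Next,

$$n\int_0^{x_1}\min(D,\beta)^2f=\{1+O(\eta)\}\,n\beta^2\int_0^{x_1}\min(1,x_0/x)^2f .$$

The expression after the braces is asymptotic to $2\beta^2j/(2-\alpha)$ if $\alpha<2$, and to $\beta^2jL$ if $\alpha=2$. By (13), both equal $z^2$. The range $x>x_1$ adds $O(nt^2)=o(z^2)$.

Since $v=-\{\min(D,\beta)+\epsilon_0\}/(1+\epsilon_0)$, the first part of (12) follows. The second holds because $|v|\le\beta+\epsilon_0\to0$ on $(0,x_1]$. ∎

### S.7 Proof of Theorem 1

(i) For $\alpha\le1$, apply Lemma 4. Let $1<\alpha\le2$. With probability tending to one, $\bar j(m,z)$ takes at most two nonrandom values, both asymptotic to $j=\lceil j(m,z)\rceil$. By Lemma 2,
$$E_m^\pm(T)\le\pm d_jZ_j+\{1+o_p(1)\}mb_j+o_p(d_j).$$
By (11), the probability that this reaches $(1+\eta)R(m,z)$ is at most $P(\pm Z_j\ge z)+o(1)$, which tends to $\delta$.

(ii) Fix $\omega<1$ close to 1. If $1<\alpha\le2$, take $t$ and $G$ from Lemma 5 applied to $(2\omega m,2\omega z)$. Then $t/2\sim\omega R(m,z)$. If $\alpha\le1$, take $t=Q(2\omega m/n)$ and $G=F$. Then $t/2\sim\omega^\gamma R(m,z)$, and since $f$ is nonincreasing, the total variation distance between $F_t$ and $G$ is $F(t)=2\omega m/n$.

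In either case we can couple $\mathbf x\sim F_t^n$ and $\mathbf x'\sim G^n$ so that, with probability tending to one, they differ in at most $2m$ entries. Some $\mathbf y$ then belongs to both $\mathcal M_m(\mathbf x)$ and $\mathcal M_m(\mathbf x')$. Let
$$\mathcal A=\{\mathbf x':\sup_{\mathbf y\in\mathcal M_m(\mathbf x')}T(\mathbf y)\ge t/2\}.$$
If $\mathbf x'\notin\mathcal A$, then $T(\mathbf y)$ undershoots the threshold $t$ of $\mathbf x$ by at least $t/2$. Hence

$$F^n(\mathcal A)+G^n(\mathcal A^c)\le2p_m(T,t/2)+o(1).$$

For $\alpha\le1$ the left side equals 1. For $1<\alpha\le2$, (12) and Lindeberg's theorem show that $\log(dG^n/dF^n)$ converges under $F^n$ to $N(-2\omega^2z^2,4\omega^2z^2)$. By the Neyman–Pearson lemma, the left side then has lower limit at least $2\Phi(-\omega z)>2\delta$. Finally, if $\omega$ is close enough to 1, then $t/2\ge(1-\eta)R(m,z)$ for large $n$. ∎

### S.8 Proof of Theorem 3

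*Sufficiency.* By (6) and a diagonal argument, there is $\omega_n\downarrow1$ with $\sum_l\exp(-\omega_n^2z_l^2/2)\to0$. Use the design $(\bar j(m_l,z_l),\omega_nz_l)$. With probability tending to one, it is one of at most two nonrandom designs. Each satisfies the conditions of Lemma 3, with $m_l\le j_l^{2/3}$ for large $n$. Since $Z_j$ has variance 1 and $\min_lz_l\to\infty$, Lemma 3(a) and (11) show that the list is attained.

*Necessity.* Fix $c>1/2$. We claim that there are $\eta>0$, $p'>1$ and $C$ such that, for all large $n$ and every estimator $T$,

$$\sum_{l=1}^J\pi_l^{p'}e^{-cz_l^2}\le C,\qquad\text{where }\ \pi_l=\inf_{\mu_0}P\{E_{m_l}(T)\le(1+\eta)R_l\}.\tag{14}$$

Choose $p,\omega\in(1,2)$ with $p\omega^2/2<c$, and put $p'=p/(p-1)$. Choose $\omega_1<1$ and $\eta>0$ such that $\omega_1^{2\gamma-1}\omega^{2-2\gamma}=1+3\eta$. Apply Lemma 5 to $(\omega_1m_l,\omega z_l)$, obtaining $t_l$, $G_l$ and $v_l$. Then $t_l\sim(1+3\eta)R_l$. The lemma holds along every sequence of indices $l$, so its conclusions are uniform in $l$.

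Let $\mathcal A_l=\{|T-t_l|\le(1+\eta)R_l\}$. For large $n$, $\eta R_l\le T\le(2+5\eta)R_l$ on $\mathcal A_l$. Since $R_{l+1}\ge2R_l$, each sample belongs to a bounded number of these events. Therefore

$$\sum_lF^n(\mathcal A_l)\le C'.\tag{15}$$

A sample from $G_l$ is obtained from a sample from $F_{t_l}$ by replacing an independently chosen set of entries. For large $n$, this set has at most $m_l$ elements with probability at least $1/2$. Hence $G_l^n(\mathcal A_l)\ge\pi_l/2$.

The function $(1+v)^p-1-pv$ is at most $v^2$ for $v\ge-1$, and is asymptotic to $p(p-1)v^2/2$ as $v\to0$. Since $E_Fv_l=0$, (12) gives

$$\{E_F(1+v_l)^p\}^n\le\exp[\{1+o(1)\}p(p-1)\omega^2z_l^2/2].$$

By Hölder's inequality, for large $n$,

$$(\pi_l/2)^{p'}\le F^n(\mathcal A_l)\{E_F(1+v_l)^p\}^{n/(p-1)}\le F^n(\mathcal A_l)e^{cz_l^2}.$$

Summing and using (15) proves (14).

If the list is attainable, then $\min_l\pi_l\to1$. Thus $\sum_le^{-cz_l^2}$ is bounded for each $c>1/2$. Since $\min_lz_l\to\infty$, (6) follows. ∎

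### S.9 Proof of Theorem 2

(i) Let $\alpha\le1$. The half-width in Step 1 is $o_p\{R^*(m)\}$, and the interval of Step 2 contains $\mu_0$ with probability tending to one. Lemma 4 gives the result.

Let $1<\alpha\le2$. With probability tending to one, the default design equals a nonrandom design whose smallest index $l$ tends to infinity. Since $e^{-z_l^2/2}=1/(l\log^2l)$, the conditions of Lemma 3 hold. Note that $\nu_{l+1}/\nu_l\to1$ and $z_l^2\sim2\log\log\nu_l$.

If $\alpha<2$, take the smallest $j_l$ that is at least $j(m,(2\log\log m)^{1/2})$. It is asymptotic to this number, and $z_l^2\sim2\log\log m$. If $\alpha=2$, take the smallest $j_l\ge m^2$. Then $\log(n/j_l)\sim\nu_l\sim\log(n/m^2)$. This last quantity lies between $2(\log n)^{1/2}$ and $\log n$, so $z_l^2\sim2\log\log\log n$. In both cases the pair is retained in the design and $m\le j_l^{2/3}$ for large $n$. Lemma 3(a) and (11) give the result.

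(ii) For $\alpha\le1$, the proof of Theorem 1(ii), with $m=\lfloor n^{1/4}\rfloor$, gives $\liminf p_m(T,(1-\eta/2)R^*(m))\ge1/2$, which suffices.

If $1<\alpha<2$, choose an integer $N$ with $N^{2\gamma-1}\ge2$, and put
$$m_l=\lceil n^{1/8}\rceil N^l,\qquad J=\lfloor\log n/(8\log N)\rfloor .$$
If $\alpha=2$, put
$$m_l=\lfloor n^{(1-5^{-l})/2}\rfloor,\qquad J=\lfloor(\log\log n)/4\rfloor .$$
In both cases take $z_l=(1-\eta/2)(2\log J)^{1/2}$. For large $n$ the list is admissible. Moreover, $R_l\sim(1-\eta/2)^{2-2\gamma}R^*(m_l)$ uniformly in $l$, so eventually $R_l\ge(1-\eta)R^*(m_l)$.

Choose $c>1/2$ with $2c(1-\eta/2)^2<1$. By (14),
$$\min_l\pi_l^{p'}\le CJ^{2c(1-\eta/2)^2-1}\to0 .$$
The radius defining $\pi_l$ exceeds $R_l$, so (ii) follows.

(iii) If $1<\alpha\le2$, Lemma 2(a) shows that every $d_{j_l}$ is at least a constant multiple of the clean rate. By Lemma 3(b), $\mu^{(0)}$ belongs to all the intervals (3) with probability tending to one. If $\alpha\le1$, the same holds for the single interval of Step 1, by Lemma 4. It holds for the interval of Step 2 by Lemma 1. No projection then moves $\mu^{(0)}$.

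(iv) The two fitted distributions are translates of each other. By Step 2, the shift is at most $n^{-1/2}\log n$ times their common interquartile range. The interquartile range is bounded on any tight set. Hence, over $\mathcal M_m(\mathbf x)$, one set of fitted distributions is tight if and only if the other is. ∎
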